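# Shocks in the Match: Minimax Prediction under Matching Interference with Limited Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform logs the matchings that it actually uses, and these may leave most worker–job pairs untried. We ask how well a rank-$r$ reward matrix can be predicted on the platform's own future matchings from $n$ logged ones. We work in the model of Tang, Chen and Xu (2026), which allows correlated noise within a matching. For independently sampled entries, the squared error is about $r/n$, and no exploration is needed. Under matching interference the answer changes. If every pair is matched with at least $1/p$ of its uniform probability, the error in a balanced market is at most $\min\{r\sqrt p/n,\sqrt{r/n}\}$, up to logarithms. This rate is minimax optimal up to $n^{o(1)}$ once the rank and the logarithm of the market size pass a subpolynomial threshold. Without exploration, one market-wide Gaussian shock per round already forces the $n^{-1/2}$ rate. With independent noise, the rate $r/n$ holds for every logging policy. The lower bound comes from a real-valued version of the Dvir–Gopi scheme for private information retrieval.

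## 1. Introduction

Labor platforms, hospitals and resettlement agencies accumulate records of who was matched with whom and how each match turned out. A basic use of these records is to forecast the outcomes of the next assignment. We call the two sides of the market *workers* and *jobs*.

Tang, Chen and Xu (2026) model the expected rewards by a low-rank matrix $\Theta^*\in\mathbb R^{N\times K}$, observed along $n$ random matchings. The entries of one matching are sampled dependently, which they call *matching interference*. Their noises may be correlated as well, as happens when a slow day lowers every rating. Tang, Chen and Xu show that the squared estimation error still decays like $1/n$, provided that every pair is matched with probability at least $1/(pK)$.

**Limited Exploration.** Such a condition is needed to recover the whole matrix. It is less clear that it is needed to predict the pairs that the platform does use. For independently sampled entries it is not, since a covering argument gives the rate $1/n$ under every sampling distribution. Our first question is therefore: *does low rank give fast prediction from matchings when the platform does not explore?* It does not, which raises a second question: *how much accuracy does a given amount of exploration buy?*

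| Source | Sampling | Noise within a round | Squared prediction error |
|---|---|---|---|
| Standard covering argument | Independent entries, any law | Independent | $r/n$ |
| Duan et al. (2025), incoherent and well-conditioned $\Theta^*$ | Uniform matchings | Independent | $r^2/n$ |
| Tang, Chen and Xu (2026), from the proof of their Theorem 1 | Matchings, $p<\infty$ | Correlated | $pr^2/n$ |
| **Theorem 3** | Matchings, any law | Independent | $r/n$ |
| **Theorems 1, 2 and 4** | Matchings, $p\le\infty$ | Correlated | $\min\{r\sqrt p/n,\sqrt{r/n}\}$ |

*Table 1. Rates for $K\asymp N$, without logarithms. The term $r\sqrt p/n$ uses the matching probabilities. If they are unknown, we obtain $r^{3/2}\sqrt p/n$.*

**Contributions.** First, we give estimators, based on convex programs, that attain the rate in the last row of Table 1. They reduce the dependence on $p$ from linear to square root, and they remain consistent when $p=\infty$.

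Second, we prove a matching lower bound, which is our main result. It shows that the exponents of $n$, $r$ and $p$ are all correct. In particular, no policy-free bound of the form $\operatorname{poly}(r,\log K)/n^{c}$ holds for any $c>1/2$. The hard markets have size $\exp(n^{o(1)})$. In markets of polynomial size, we show that the error can still be $r^{2-\delta}/n$.

Third, we locate the cause. Matching interference with independent noise allows the rate $r/n$. So does a common shock with independently sampled entries. The slow rate needs both kinds of dependence.

### 1.1 Related Literature

*Matrix Completion.* The closest works are Tang, Chen and Xu (2026) and Duan et al. (2025). Both require every pair to be sampled with positive probability. Guarantees without such a condition are known for independent entries, through counting arguments (Srebro, Alon and Jaakkola 2004) or the max-norm (see Foygel and Srebro 2011). Our pilot estimate combines inverse-probability weighting (Koltchinskii, Lounici and Tsybakov 2011) with the matrix Dantzig selector (Candès and Plan 2011). Choosing weights spectrally when the probabilities are unknown is an idea of Cheng and Ge (2018).

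*Online Matrix Prediction.* Our basic algorithm is the matrix exponentiated gradient method (Tsuda, Rätsch and Warmuth 2005), in the form used by Hazan, Kale and Shalev-Shwartz (2012). They update on one entry at a time. We update on a whole matching.

*Private Information Retrieval.* Dvir and Gopi (2016) obtained two-server retrieval with subpolynomial communication from the matching vectors of Grolmusz (2000). Simplified forms appear in Liu, Vaikuntanathan and Wee (2017) and Alon, Beimel and Lasri (2024). The cancellation in our construction is theirs, and the vectors are of Frankl–Wilson (1981) type. Those schemes compute over finite rings. We need a matrix of low *real* rank, with small entries, that is constant along each matching. We know of no earlier use of these schemes for lower bounds in matrix completion.

**Outline.** Section 2 sets up the problem. Section 3 gives the upper bounds and Section 4 the lower bounds. Proofs are in the appendices.

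## 2. Problem Formulation

**Notation.** We write $A^{(i,j)}$ for an entry of $A$ and $A\circ B$ for the entrywise product. The norms $\|A\|_F$, $\|A\|_{\rm op}$, $\|A\|_*$ and $\|A\|_\infty$ are the Frobenius, operator, nuclear and largest-entry norms. The map $\operatorname{clip}_M$ truncates every entry to $[-M,M]$. The all-ones matrix is $J$. Throughout, $1\le r\le N\le K$, and
$$D=N+K,\qquad \ell=\log(3nD),\qquad \nu=nN/K .$$

### 2.1 Observation Model

The reward matrix lies in
$$\mathcal C_r=\{\Theta\in\mathbb R^{N\times K}:\operatorname{rank}\Theta\le r,\ \|\Theta\|_\infty\le1\}.$$
A *matching* is a matrix in $\{0,1\}^{N\times K}$ with exactly one 1 in each row and at most one in each column. In round $t\in[n]$, the platform draws a matching $X_t$ from a logging policy $\Pi$. It observes $X_t$ and
$$Y_t=X_t\circ\Theta^*+\operatorname{diag}(\varepsilon_t)X_t .$$
The pairs $(X_t,\varepsilon_t)$ are i.i.d. Given $X_t$, each coordinate of $\varepsilon_t\in\mathbb R^N$ is centered and 1-subgaussian. The coordinates may be dependent. When they are all equal, we call the noise a *common shock*.

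### 2.2 Exploration and Prediction Error

Let $P=\mathbb E X_t$. The policy is *$p$-exploring* if $P^{(i,j)}\ge 1/(pK)$ for all $i,j$. The value $p=\infty$ imposes no condition. For example, a platform that matches uniformly at random in a fraction $1/p$ of the rounds is $p$-exploring.

We measure the mean squared error per pair on a fresh matching:
$$\|A\|_\Pi^2=\frac1N\,\mathbb E_{X\sim\Pi}\|X\circ A\|_F^2 .$$
The minimax risk in an $N\times K$ market is
$$\mathfrak R(n,r,p)=\sup_{\Pi\ p\text{-exploring}}\ \inf_{\widehat\Theta}\ \sup_{\Theta^*\in\mathcal C_r,\ \text{noise}}\mathbb E\|\widehat\Theta-\Theta^*\|_\Pi^2 .$$
With this order of quantifiers, lower bounds apply even to estimators that know $\Pi$.

## 3. Prediction from Offline Matching Data

### 3.1 Estimation via Matching-Wise Updates

For a symmetric $D\times D$ matrix $W$, let $W^\flat$ be its upper right $N\times K$ block.

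> **Algorithm 1.**
> **Inputs:** a center $\Theta_0$ with $\|\Theta_0\|_\infty\le1$, a budget $\tau>0$, a cap $\gamma\in[\tau/D,\infty]$ and a step $\eta>0$.
>
> 1. Let $\mathcal W=\{W\succeq0:\operatorname{tr}W\le\tau,\ \max_aW^{(a,a)}\le\gamma,\ \|\Theta_0+W^\flat\|_\infty\le1\}$ and $W_1=(\tau/D)I$.
> 2. In round $t$, set
> $$\Theta_t=\Theta_0+W_t^\flat,\qquad G_t=\operatorname{clip}_{1/\eta}(X_t\circ\Theta_t-Y_t),\qquad S_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}.$$
> Let $W_{t+1}$ be the projection of $\exp(\log W_t-\eta S_t)$ onto $\mathcal W$ in quantum relative entropy.
>
> **Output:** the average $\widehat\Theta$ of the matrices $\Theta_t$.

The matrix $G_t$ has at most one nonzero entry in each row and column. Hence $S_t^2$ is diagonal, and the analysis never meets a product of two different noises.

**Theorem 1.** *For every policy $\Pi$, Algorithm 1 with $\Theta_0=0$, $\tau=2\sqrt{rNK}$, $\gamma=\infty$ and $\eta=\sqrt{\ell/n}$ satisfies*
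$$\mathbb E\|\widehat\Theta-\Theta^*\|_\Pi^2\le12\sqrt{r\ell/\nu}+2\ell/n .$$

The proof is in Appendix A. The estimator uses no knowledge of $\Pi$.

### 3.2 Error Bound with Exploration

The leading term in the error of Algorithm 1 is proportional to the budget $\tau$. Exploration lets us find a center close to $\Theta^*$ in nuclear norm, so that a smaller budget suffices.

Suppose that we have $2n$ rounds, and put $\kappa=\sqrt{p\ell/n}$. If $\kappa>1/3$, we use the estimator of Theorem 1. Otherwise, we attach to each of the first $n$ rounds a weight matrix $\Omega_t$ supported on $X_t$. Write $\bar\Omega=\frac1n\sum_t\Omega_t$.

- If $P$ is known, take $\Omega_t^{(i,j)}=X_t^{(i,j)}/P^{(i,j)}$ and $\rho=9K\kappa$.
- If only $p$ is known, take $\rho=9\sqrt rK\kappa$. Using the matchings alone, choose weights that satisfy the convex constraints
$$0\le\Omega_t^{(i,j)}\le pK,\qquad \text{all row and column sums of }\bar\Omega\text{ are at most }2K,\tag{1}$$
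$$\|\bar\Omega-J\|_{\rm op}\le4K\kappa .\tag{2}$$

Set $A=\frac1n\sum_{t\le n}\Omega_t\circ\operatorname{clip}_{1/\kappa}(Y_t)$ and
$$\Theta_0\in\arg\min\{\|B\|_*:\ \|B-A\|_{\rm op}\le\rho,\ \|B\|_\infty\le1\}.\tag{3}$$
If either program is infeasible, set $\Theta_0=0$. Then run Algorithm 1 on the other $n$ rounds with $\tau=16r\rho$, $\gamma=\infty$ and $\eta=\sqrt{\ell/n}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $p$-exploring policy, this estimator satisfies*
$$\mathbb E\|\widehat\Theta-\Theta^*\|_\Pi^2\le
\begin{cases}Cr\sqrt p\,\ell/\nu&\text{if }P\text{ is known},\\ Cr^{3/2}\sqrt p\,\ell/\nu&\text{if only }p\text{ is known.}\end{cases}$$

The proof is in Appendix B.

### 3.3 Error Bound with Independent Noise

**Theorem 3.** *Suppose that $n$ is even and that the coordinates of $\varepsilon_t$ are independent given $X_t$. Then one estimator satisfies $\mathbb E\|\widehat\Theta-\Theta^*\|_\Pi^2\le48r\ell/\nu$ for every policy $\Pi$.*

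The proof is in Appendix C. The estimator first denoises each round by least squares and then applies Algorithm 1. The denoising step is an exhaustive search, so this result is purely statistical.

**Remark 1.** A common shock alone is also harmless. Suppose that each round reveals $N\ge2$ entries drawn independently from $P/N$, all with the same noise. Then the error $O(r\ell/\nu)$ is attainable (Appendix C).

## 4. Minimax Lower Bound

### 4.1 Matching Codes

**Definition 1.** A *matching code* in an $N_0\times K_0$ market consists of matchings $M_1,\dots,M_k$ and real matrices $B_1,\dots,B_k$ such that
$$M_\beta\circ B_\alpha=\mathbb 1\{\alpha=\beta\}\,M_\beta\qquad\text{for all }\alpha,\beta .$$
Its *rank* is the largest rank of a linear combination of the $B_\alpha$. Its *energy* is $\Lambda=\max_{i,j}\sum_\alpha(B_\alpha^{(i,j)})^2$.

A code lets a low-rank matrix take an arbitrary constant value on each of $k$ matchings. Suppose that the platform picks among these matchings uniformly. Under a common shock, each round then reveals a single noisy number. The best that one can do is to average about $n/k$ such numbers per matching, with error $\epsilon^2\approx k/n$.

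We construct codes with rank $k^{o(1)}$, energy $k^{1+o(1)}$ and $\log K_0=k^{o(1)}$. A combination with random coefficients $\pm\epsilon$ then has entries of size about $\epsilon\sqrt k$. It therefore stays bounded for $k$ up to about $\sqrt n$.

With suitably correlated noise, an exploring round carries about $k^2$ times as much information on a given coefficient as an ordinary round. So exploration does not help while $k\le\sqrt p$. These two limits on $k$ give the two branches of the rate.

### 4.2 Main Results

**Theorem 4.** *Let $q$ be a power of two. Let $s,w,R$ be positive integers with $w\le qs$ and $R\le n$. Put*
$$h=\sum_{j\le s}\binom wj,\qquad m=\sum_{j<q}\binom wj,\qquad K_0=R\,2^m(3h+2)^h .$$
*If $r\ge2R(h+1)$, $K\ge K_0$ and $6\le p\le\infty$, then*
$$\mathfrak R(n,r,p)\ge\frac{10^{-5}}{h^4\log(4K_0)}\cdot\frac Rn\,\min\Big\{2^w,\ \sqrt p,\ \sqrt{n/R}\Big\}.$$
*The bound holds for Gaussian noise that is independent of the matchings and has a known covariance. If $p=\infty$ and $K\ge4N$, it holds for a standard Gaussian common shock.*

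The proof is in Appendix D. Suitable parameters give the following consequences.

**Corollary 1.** *Let $\lambda_n=\exp(\sqrt{\log n}\,\log\log n)$, so that $\lambda_n=n^{o(1)}$.*

*(a) There is an absolute constant $C$ with the following property. Let $n\to\infty$ with $\lambda_n^C\le r\le n$, $\ 6\le p\le\infty$, $\ K\le4N$ and $\lambda_n^C\le\log K\le n^{o(1)}$. Then*
$$\mathfrak R(n,r,p)=n^{\pm o(1)}\min\Big\{\frac{r\sqrt p}{n},\ \sqrt{\frac rn}\Big\}.$$

*(b) For every $\delta>0$ there is an $s$ such that $\mathfrak R(n,r,\infty)\ge n^{-1/2-\delta}$ whenever $n$ is large, $r\ge(\log n)^s$ and $\log K\ge n^\delta$.*

On the markets of part (a), Theorem 3 gives the error $rn^{-1+o(1)}$. The gap is therefore caused by the correlation of the noise, and not by the size of the market. Part (b) shows that polylogarithmic rank is enough for the slow rate.

A polynomial gap is present in markets of polynomial size as well.

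**Theorem 5.** *For every $\delta>0$ there is an $a$ such that $\mathfrak R(n,r,\infty)\ge r^{2-\delta}/n$ whenever $r$ is large, $n\ge r^9$ and $K\ge r^a$.*

Corollary 1 and Theorem 5 are proved in Appendix E.

## 5. Conclusion

When outcomes within a matching are correlated, a platform needs exploration to predict even its own matchings at the fast rate. The minimax error grows like $\sqrt p$ until $p\approx n/r$, and it then stays at $\sqrt{r/n}$.

Our lower bounds are asymptotic and worst-case, and several cases remain open. We do not know whether the slow rate occurs at constant rank, or at small rank in markets of polynomial size. With unknown matching probabilities, our bound in the exploring regime may be loose by a factor $\sqrt r$. We have also not determined the dependence on $K/N$ in very unbalanced markets.

## Appendix A. Proof of Theorem 1

### A.1 Major Steps of the Proof

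Write $\Delta_t=\Theta_t-\Theta^*$. This matrix depends only on earlier rounds, and $\|\Delta_t\|_\infty\le2$. Since $G_t$ is supported on a matching, $\|S_t\|_{\rm op}=\|G_t\|_\infty\le1/\eta$ and $S_t^2$ is diagonal.

Suppose that $\Theta^*=\Theta_0+W^\flat$ for some $W\in\mathcal W$. Lemma 5 in Appendix F then gives
$$2\sum_t\langle G_t,\Delta_t\rangle\le\frac{\tau\ell}\eta+\eta\sum_t\sum_{i,j}\big(W_t^{(i,i)}+W_t^{(N+j,N+j)}\big)\big(G_t^{(i,j)}\big)^2 .\tag{4}$$
This inequality is deterministic. Taking expectations yields the next lemma.

**Lemma 1.** *If $\Theta_0$ is fixed and $\|\Theta^*-\Theta_0\|_*\le\tau/2$, then Algorithm 1 with $\gamma=\infty$ and $\eta=\sqrt{\ell/n}$ satisfies*
$$\mathbb E\|\widehat\Theta-\Theta^*\|_\Pi^2\le\frac{6\tau}N\sqrt{\frac\ell n}+\frac{2\ell}n .$$

Theorem 1 follows because $\|\Theta^*\|_*\le\sqrt r\,\|\Theta^*\|_F\le\sqrt{rNK}$.

### A.2 Proof of Lemma 1

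Take a singular value decomposition $\Theta^*-\Theta_0=U\Sigma V^\top$. The matrix $W=\binom UV\Sigma\binom UV^\top$ has trace at most $\tau$ and lies in $\mathcal W$. So (4) applies.

Condition on the past and on $X_t$, and fix a matched pair. Its residual $g$ before clipping has mean $\Delta=\Delta_t^{(i,j)}$ and second moment at most 5. Clipping changes $g$ by $(|g|-1/\eta)_+\le\eta g^2/4$. Therefore
$$\mathbb E\big[G_t^{(i,j)}\big]\Delta\ge\Delta^2-\tfrac54\eta|\Delta|\ge\tfrac12\Delta^2-\eta^2,\qquad \mathbb E\big[(G_t^{(i,j)})^2\big]\le5 .$$
Each diagonal entry of $W_t$ belongs to at most one matched pair. Hence (4) gives
$$N\sum_t\mathbb E\|\Delta_t\|_\Pi^2-2nN\eta^2\le\tau\ell/\eta+5\eta n\tau .$$
Substitute $\eta$, divide by $nN$, and use the convexity of $\|\cdot\|_\Pi^2$. ∎

## Appendix B. Proof of Theorem 2

If $\kappa>1/3$, then $\sqrt{r\ell/\nu}\le3\sqrt{rp}\,\ell/\nu$, and Theorem 1 suffices. Assume that $\kappa\le1/3$.

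We apply Lemma 7 twice, each time with $b=2pK/\kappa$, $v=4npK^2$ and $u=4nK\kappa$. The exponent is then $-6\ell/5$, so each application fails with probability at most $1/(3n)$.

**Step 1: the weights.** Consider the inverse-probability weights. Each row sum and column sum of $\Omega_t$ lies in $[0,pK]$ and has mean at most $K$. By the Chernoff bound, (1) fails with probability at most $De^{-n/(3p)}\le1/(3n)$.

Fix $B$ with $\|B\|_\infty\le1$. The matrix $\Omega_t\circ B$ has mean $B$ and operator norm at most $pK$. Its two Gram matrices are diagonal, with expected entries at most $pK^2$. Lemma 7 gives
$$\|\bar\Omega\circ B-B\|_{\rm op}\le4K\kappa .$$
If $P$ is known, we use this with $B=\Theta^*$. If not, we use it with $B=J$, which shows that (1) and (2) are feasible. By Lemma 6, any feasible weights satisfy $\|\bar\Omega\circ\Theta^*-\Theta^*\|_{\rm op}\le4\sqrt rK\kappa$.

**Step 2: the noise.** Condition on the first $n$ matchings, and suppose that the chosen weights satisfy (1). Each observation has second moment at most 2, so clipping moves its mean by at most $\kappa/2$. Thus $\mathbb EA-\bar\Omega\circ\Theta^*$ is bounded entrywise by $\kappa\bar\Omega/2$. By the row and column sums in (1), its operator norm is at most $K\kappa$.

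The centered summands of $nA$ are independent, are supported on matchings, and have norm at most $2pK/\kappa$. Their Gram matrices are diagonal. By (1), the variance parameter is at most $2\cdot pK\cdot2nK=v$. Lemma 7 gives $\|A-\mathbb EA\|_{\rm op}\le4K\kappa$.

Combining the two steps, $\|A-\Theta^*\|_{\rm op}\le\rho$ with probability at least $1-1/n$.

**Step 3: the center.** On this event, $\Theta^*$ is feasible in (3). So $H=\Theta_0-\Theta^*$ has $\|H\|_{\rm op}\le2\rho$. Let $Q$ and $Q'$ project onto the column and row spaces of $\Theta^*$, and set
$$H_2=(I-Q)H(I-Q'),\qquad H_1=H-H_2=QH+(I-Q)HQ'.$$
Then $\|H_1\|_*\le4r\rho$. By minimality of $\Theta_0$,
$$\|\Theta^*\|_*\ge\|\Theta^*+H_2\|_*-\|H_1\|_*=\|\Theta^*\|_*+\|H_2\|_*-\|H_1\|_* .$$
Hence $\|H\|_*\le8r\rho=\tau/2$, and Lemma 1 applies conditionally on the first $n$ rounds. Off the event, the loss is at most 4. The risk is therefore at most
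$$\frac{96r\rho}N\sqrt{\frac\ell n}+\frac{2\ell+4}n .$$
Substituting the two values of $\rho$ gives the two bounds. ∎

## Appendix C. Proof of Theorem 3

**Step 1: a net.** Every $\Theta\in\mathcal C_r$ equals $UV^\top$, where $U$ and $V$ have $r$ columns and entries in $[-1,1]$. To see this, take as $V^\top$ a basis of rows of $\Theta$ with maximal volume, apply Cramer's rule, and pad with zeros.

Round the entries of $U$ and $V$ to multiples of $1/(rn)$, and clip the product to $[-1,1]$. This gives a set $\mathcal N$ with $\log|\mathcal N|\le rD\ell$ that contains some $\Theta'$ with $\|\Theta'-\Theta^*\|_\infty\le1/n$.

**Step 2: denoising.** Let $\widetilde\Theta_t$ minimize $\sum_{u\le t}\|X_u\circ B-Y_u\|_F^2$ over $B\in\mathcal N$, with ties broken in a fixed order. Put
$$d(B)=\sum_{u\le t}\|X_u\circ(B-\Theta^*)\|_F^2,\qquad Z(B)=\sum_{u\le t}\langle\operatorname{diag}(\varepsilon_u)X_u,\ B-\Theta^*\rangle .$$
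Comparing $\widetilde\Theta_t$ with $\Theta'$ gives
$$\tfrac12d(\widetilde\Theta_t)\le d(\Theta')-2Z(\Theta')+\max_{B\in\mathcal N}\big\{2Z(B)-\tfrac12d(B)\big\}.$$
Independence of the noises gives $\mathbb E\exp\big(\frac14[2Z(B)-\frac12d(B)]\big)\le1$. So the maximum has mean at most $4\log|\mathcal N|$, and $\mathbb Ed(\widetilde\Theta_t)\le10rD\ell$.

The estimate $\widetilde\Theta_t$ is a symmetric function of the first $t$ rounds. By exchangeability,
$$\mathbb E\|X_t\circ(\widetilde\Theta_t-\Theta^*)\|_F^2\le10rD\ell/t .\tag{5}$$

**Step 3: prediction.** Run Algorithm 1 on the rounds $t>n/2$, with $X_t\circ\widetilde\Theta_t$ in place of $Y_t$. Use $\Theta_0=0$, $\gamma=\sqrt r$, $\tau=D\sqrt r$ and $\eta=1/(2\sqrt r)$.

By Lemma 6, $\Theta^*=W^\flat$ for some $W\in\mathcal W$. No clipping occurs, so $G_t=X_t\circ(\Theta_t-\widetilde\Theta_t)$. Inequality (4) becomes
$$\sum_t\big(2\langle G_t,\Delta_t\rangle-\|G_t\|_F^2\big)\le2rD\ell .$$
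The summand equals $\|X_t\circ\Delta_t\|_F^2-\|X_t\circ(\widetilde\Theta_t-\Theta^*)\|_F^2$. The matrix $\Delta_t$ is still independent of $X_t$. By (5),
$$N\sum_{t>n/2}\mathbb E\|\Delta_t\|_\Pi^2\le12rD\ell .$$
Dividing by $Nn/2$ and using convexity completes the proof. ∎

**Proof of Remark 1.** In each round of the first half, pair up the entries and subtract. This gives $\Omega(nN)$ independent noiseless differences. Choose $B\in\mathcal N$ that reproduces all of them within $2/n$, as $\Theta'$ does.

A fixed matrix that fails this test on a random difference with probability $\delta$ survives with probability $e^{-\Omega(\delta nN)}$. By a union bound over $\mathcal N$, except with probability $1/n$, a random entry of $B-\Theta^*$ has variance $O(r\ell/\nu)$. The second half of the rounds estimates its mean with squared error $O(1/n)$. Subtract that estimate from $B$. ∎

## Appendix D. Proof of Theorem 4

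### D.1 Major Steps of the Proof

We first embed a matching code from an $N_0\times K_0$ market into the $N\times K$ market, where $K\ge K_0$. Call $N'=\min\{N,\ N_0\lfloor K/K_0\rfloor\}$ of the workers *active*. Then $N'/N\ge N_0/(2K_0)$, and $N'=N$ if $K\ge2NK_0/N_0$.

Label the active workers by rows of the small market, and all jobs by its columns, as evenly as possible. Extend each $B_\alpha$ according to the labels, with zero rows for inactive workers. This does not increase the rank. Inactive workers also have zero noise.

The *lift* of a matching of the small market is a random matching of the large one. The workers with each label are sent by a uniformly random injection to the jobs with the matched label. The inactive workers are then sent by a uniformly random injection to the unused jobs.

For $z\in\{\pm1\}^k$, let $\Theta_z=\epsilon\sum_\alpha z_\alpha B_\alpha$. The first lemma turns a code into a lower bound.

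**Lemma 2.** *Take a matching code of rank at most $r$ and energy at most $\Lambda$. Suppose that:*

1. *$4\epsilon^2\Lambda\log(4K_0)\le1$.*
2. *With probability at least $1/2$, the policy $\Pi$ draws the lift of a uniformly chosen $M_\alpha$.*
3. *Whenever $z$ and $z'$ differ in one coordinate, the laws of the data under $\Theta_z$ and $\Theta_{z'}$ have Kullback–Leibler divergence at most $1/2$.*

*Then every estimator has risk at least $N_0\epsilon^2/(32K_0)$ at some $\Theta_z\in\mathcal C_r$.*

The next two lemmas build the code, with $q,s,w,h,m,R$ as in Theorem 4.

**Lemma 3.** *There are vectors $a_\alpha,b_\alpha\in\mathbb F_2^m$, $u_\alpha\in\mathbb R^h$ and $v_\alpha\in\{\pm1\}^h$, indexed by $\alpha\in\{0,1\}^w$, such that $\|u_\alpha\|_2\le1$ and*
$$\frac{1+(-1)^{\langle a_\alpha,b_\beta\rangle}}2\,\langle u_\alpha,v_\beta\rangle=\mathbb 1\{\alpha=\beta\}.\tag{6}$$

Put $L=3h$ and $\chi_\alpha(x)=(-1)^{\langle a_\alpha,x\rangle}$. The small market has
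$$\text{rows }(f,x,\xi)\in\mathbb Z_R\times\mathbb F_2^m\times\{1,\dots,L\}^h,\qquad\text{columns }(f',y,\zeta)\in\mathbb Z_R\times\mathbb F_2^m\times\{0,\dots,L+1\}^h .$$
Thus $K_0$ is as in Theorem 4, and $K_0/N_0=(1+\frac2{3h})^h\in[\frac53,2]$.

Fix a set $\mathcal A\subseteq\{0,1\}^w$ of $k_0$ words. For $e\in\mathbb Z_R$ and $\alpha\in\mathcal A$, define
$$M_{e,\alpha}:\ (f,x,\xi)\mapsto\big(f+e,\ x+b_\alpha,\ \xi+\chi_\alpha(x)v_\alpha\big),$$
$$B_{e,\alpha}\big((f,x,\xi),(f',y,\zeta)\big)=\mathbb 1\{f'=f+e\}\,\frac{\chi_\alpha(x)+\chi_\alpha(y)}2\,\langle u_\alpha,\zeta-\xi\rangle .\tag{7}$$

**Lemma 4.** *These form a matching code of size $Rk_0$, rank at most $2R(h+1)$ and energy at most $9h^3k_0$.*

### D.2 Proof of Theorem 4

Set
$$k_0=\Big\lfloor\min\big\{2^w,\sqrt p,\sqrt{n/R}\big\}\Big\rfloor\ge1,\qquad\epsilon^2=\frac{Rk_0}{700\,h^4\log(4K_0)\,n}.$$
Condition 1 of Lemma 2 holds because $Rk_0^2\le n$.

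**The policy.** With probability $1-3/p\ge1/2$, use the lift of a uniformly chosen $M_{e,\alpha}$. This gives condition 2. Otherwise *explore*: draw $e\in\mathbb Z_R$, $b\in\mathbb F_2^m$ and $c\in\mathbb Z_{L+2}^h$ uniformly, and use the lift of
$$(f,x,\xi)\mapsto\big(f+e,\ x+b,\ (\xi+c)\bmod(L+2)\big).$$

Consider an exploring round. An active worker receives a uniform job label. It therefore receives each job with probability at least $1/(K_0\lceil K/K_0\rceil)\ge1/(2K)$. Each job is left unused by the active workers with probability at least $1-N_0/K_0\ge2/5$. So an inactive worker receives it with probability at least $2/(5K)$. Both bounds exceed $1/(3K)$, so the policy is $p$-exploring.

**The noise.** In each round, draw independent standard Gaussians $g_0$ and $g_{\alpha,j,l}$ for $\alpha\in\mathcal A$, $j\in[h]$ and $l\in[L]$. They are independent of the matching. An active worker with label $(f,x,\xi)$ has noise
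$$\frac{g_0}{\sqrt2}+\frac1{\sqrt{2k_0h}}\sum_{\alpha\in\mathcal A}\sum_{j=1}^h\chi_\alpha(x)\,g_{\alpha,j,\xi_j},$$
which has variance 1.

**The divergence.** Flip the coordinate $(e,\alpha)$ of $z$. This changes $\Theta_z$ by $\pm2\epsilon B_{e,\alpha}$. Reveal all random choices of the policy, which can only increase the divergence.

If the change in a round's mean can be reproduced by shifting the vector $g$ by $\mu$, then that round contributes at most $\|\mu\|_2^2/2$. Only two kinds of rounds contribute.

- *The round uses $M_{e,\alpha}$.* This has probability at most $1/(Rk_0)$. All active means move by the same amount $\pm2\epsilon$. Shifting $g_0$ by $\pm2\sqrt2\epsilon$ reproduces this, so the contribution is at most $4\epsilon^2$.

- *The round explores with block shift $e$.* This has probability $3/(pR)$. By (7), the mean of a worker with label $(f,x,\xi)$ moves by
$$\pm2\epsilon\theta\,\chi_\alpha(x)\sum_ju_\alpha^{(j)}d_j(\xi_j).$$
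Here $\theta=(1+\chi_\alpha(b))/2\in\{0,1\}$, and $d_j(l)=((l+c_j)\bmod(L+2))-l$ satisfies $|d_j(l)|\le L$. Shifting each $g_{\alpha,j,l}$ by $\pm2\epsilon\theta\sqrt{2k_0h}\,u_\alpha^{(j)}d_j(l)$ reproduces this. The contribution is at most $4\epsilon^2k_0hL^3=108\epsilon^2k_0h^4$.

Since $k_0^2\le p$, the total divergence is at most
$$\frac{n\epsilon^2}{Rk_0}\Big(4+\frac{324h^4k_0^2}p\Big)\le\frac{328}{700}<\frac12 .$$
Lemma 2 now gives risk at least $\epsilon^2/64$. The floor in $k_0$ loses at most a factor 2, and $2\cdot64\cdot700<10^5$. This proves the bound.

If $p=\infty$, there are no exploring rounds, and the same argument works with noise $g_0$ alone. If also $K\ge4N$, every worker is active, so this noise is a common shock. ∎

### D.3 Proof of Lemma 2

Draw $z$ uniformly. Apart from zeros, $\Theta_z$ has at most $K_0^2$ distinct entries. By Hoeffding's inequality and condition 1,
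$$\mathbb P(\Theta_z\notin\mathcal C_r)\le2K_0^2\exp\Big(-\frac1{2\epsilon^2\Lambda}\Big)\le\frac18 .$$

Given an estimate $\widehat\Theta$, let $\hat\theta_\alpha$ be its average over the active pairs in the lift of $M_\alpha$, in expectation over the lift. Let $\phi\in[0,1]$ be the fraction of indices with $\hat\theta_\alpha z_\alpha\le0$. By condition 2 and Jensen's inequality,
$$\|\widehat\Theta-\Theta_z\|_\Pi^2\ge\frac{N'}{2Nk}\sum_\alpha(\hat\theta_\alpha-\epsilon z_\alpha)^2\ge\frac{N_0}{4K_0}\,\epsilon^2\phi .$$

By condition 3 and Pinsker's inequality, the laws for neighboring sign vectors are within total variation distance $1/2$. Each sign is therefore missed with probability at least $1/4$, so $\mathbb E\phi\ge1/4$. It follows that $\mathbb E[\phi\,\mathbb 1\{\Theta_z\in\mathcal C_r\}]\ge1/8$. Hence some $\Theta_z\in\mathcal C_r$ has $\mathbb E[\phi\mid z]\ge1/8$. ∎

### D.4 Proof of Lemma 3

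Let $\delta\le qs$ be the Hamming distance between $\alpha$ and $\beta$.

By Lucas's theorem, the number of $j\in\{0,\dots,q-1\}$ with $\binom\delta j$ odd is $2^t$, where $t$ is the number of ones in the binary expansion of $\delta\bmod q$. So $\sum_{j=1}^{q-1}\binom\delta j$ is even exactly when $q$ divides $\delta$.

Modulo 2, $\binom\delta j$ is the $j$th elementary symmetric polynomial in the bits of $\alpha+\beta$. The sum is therefore a multilinear polynomial in $\beta$ over $\mathbb F_2$ of degree less than $q$. Let $a_\alpha$ list its coefficients, and let $b_\beta$ list the $m$ monomials evaluated at $\beta$. The first factor in (6) is then $\mathbb 1\{q\mid\delta\}$.

Next, put $\psi(\delta)=\prod_{l=1}^s\big(1-\frac\delta{lq}\big)$. It equals 1 at $\delta=0$ and vanishes at $q,2q,\dots,sq$. If $j\le\delta/q\le j+1$ with $0\le j<s$, then $|\psi(\delta)|\le j!\,(s-j)!/s!\le1$.

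As a real function of $\beta$, $\psi(\delta)$ has degree at most $s$. Let $u_\alpha$ list its Fourier coefficients, and let $v_\beta$ list the $h$ characters of degree at most $s$ evaluated at $\beta$. Then $\langle u_\alpha,v_\beta\rangle=\psi(\delta)$, and Parseval's identity gives $\|u_\alpha\|_2\le1$.

The product of the two factors in (6) is $\mathbb 1\{\delta=0\}$. ∎

### D.5 Proof of Lemma 4

The image of a row under $M_{e,\beta}$ determines $f$ and $x$, and then $\xi$. So $M_{e,\beta}$ is a matching.

On this matching, $B_{e',\alpha}$ vanishes if $e'\ne e$. If $e'=e$, it equals
$$\chi_\alpha(x)\chi_\beta(x)\,\frac{1+\chi_\alpha(b_\beta)}2\,\langle u_\alpha,v_\beta\rangle ,$$
which is $\mathbb 1\{\alpha=\beta\}$ by (6).

Given real coefficients $z_{e,\alpha}$, put $F_e(x)=\frac12\sum_\alpha z_{e,\alpha}\chi_\alpha(x)u_\alpha$. The corresponding combination has entries
$$\langle F_{f'-f}(x),\zeta-\xi\rangle+\langle F_{f'-f}(y),\zeta-\xi\rangle .$$
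Each row of the first term lies in the span of the $R(h+1)$ functions $\mathbb 1\{f'=e\}$ and $\mathbb 1\{f'=e\}\zeta_j$. Each column of the second term lies in the span of the functions $\mathbb 1\{f=e\}$ and $\mathbb 1\{f=e\}\xi_j$. So the rank is at most $2R(h+1)$.

Finally, at most $k_0$ of the matrices are nonzero at any entry, and each is bounded by $\|\zeta-\xi\|_2\le L\sqrt h$. The energy is thus at most $9h^3k_0$. ∎

## Appendix E. Proofs of Corollary 1 and Theorem 5

### E.1 Proof of Corollary 1

Take $w=\lceil\log_2\sqrt n\rceil$, so that $2^w\ge\sqrt{n/R}$.

(a) Let $q=s$ be the least power of two that is at least $\sqrt w$. Then $h,m\le(w+1)^{2\sqrt w}=\lambda_n^{O(1)}$. Take $R=\lfloor r/(2h+2)\rfloor$, so that $\log K_0=\lambda_n^{O(1)}$.

For $C$ large, we have $R\ge r/(4h+4)$ and $K\ge K_0$. Theorem 4 then gives the lower bound. Theorems 1 and 2 give the upper bound, because $\ell=n^{o(1)}$ and $\nu\ge n/4$.

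(b) Fix $s\ge4$, let $q$ be the least power of two that is at least $w/s$, and take $R=1$. For large $n$, we have $2h+2\le(\log n)^s$ and $m\le2^{wH(2/s)}$, where $H$ is the binary entropy.

Choose $s$ large enough that $m\le n^{\delta/2}$ for all large $n$. Then $\log K_0=O(n^{\delta/2})$, and Theorem 4 gives the claim. ∎

### E.2 Proof of Theorem 5

Fix an integer $L\ge3$ with $\log(L/\mathrm e)\ge(1-\delta/4)\log(4L)$. Let $w$ be the largest integer with $2(4L)^{w/2}\le r$.

The rows of the small market are $\xi\in[L]^{Lw}$, and its columns are $\zeta\in[L+1]^{Lw}$. Thus $N_0/K_0\ge \mathrm e^{-w}$ and $K_0\le r^{2L}$. Take $a=2L$.

Split the $Lw$ coordinates into $w$ groups of size $L$. Let $\alpha$ range over the $k=L^w$ sets that contain one coordinate from each group. Define
$$M_\alpha:\xi\mapsto\xi+\mathbf 1_\alpha,\qquad B_\alpha(\xi,\zeta)=\prod_{j\in\alpha}(\zeta_j-\xi_j).$$
This is a matching code with energy at most $L^{3w}$.

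To bound its rank, we use the splitting argument of Babai et al. (2003) and Croot, Lev and Pach (2017). Each monomial of $B_\alpha$ has degree at most $w/2$ in $\xi$ or in $\zeta$. On each side, at most $2^wL^{w/2}$ such low-degree factors occur. Grouping the terms by these factors gives rank at most $2(4L)^{w/2}\le r$.

Let the policy be the lift of a uniformly chosen $M_\alpha$. Give all active workers the same standard Gaussian noise, and take $\epsilon^2=k/(4n)$. Neighboring sign vectors then have divergence $(n/k)\cdot2\epsilon^2=1/2$. For large $r$,
$$4\epsilon^2\Lambda\log(4K_0)\le r^8\log(4r^{2L})/n\le1 .$$
Lemma 2 gives risk at least $(L/\mathrm e)^w/(128n)$. Since $(4L)^w>r^2/(16L)$, this is at least $r^{2-\delta}/n$ for large $r$. ∎

## Appendix F. Technical Lemmas

**Lemma 5** (Hazan, Kale and Shalev-Shwartz 2012, Section 3.1). *Let $\mathcal W$ be a closed convex set of positive semidefinite $D\times D$ matrices of trace at most $\tau$ that contains $W_1=(\tau/D)I$. Let $S_t$ be symmetric with $\eta\|S_t\|_{\rm op}\le1$. Let $W_{t+1}$ minimize $\operatorname{tr}(W\log W-W\log V-W+V)$ over $W\in\mathcal W$, where $V=\exp(\log W_t-\eta S_t)$. Then every $W\in\mathcal W$ satisfies*
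$$\sum_t\langle S_t,W_t-W\rangle\le\frac{\tau\max\{1,\log D\}}\eta+\eta\sum_t\langle S_t^2,W_t\rangle .$$

**Lemma 6.** *Every $\Theta\in\mathcal C_r$ equals $UV^\top$, where all rows of $U$ and $V$ have squared norm at most $\sqrt r$. Consequently, $\|E\circ\Theta\|_{\rm op}\le\sqrt r\,\|E\|_{\rm op}$ for every $E$.*

*Proof.* The factorization is Lemma 1 of Foygel and Srebro (2011). For unit vectors $x$ and $y$, write
$$x^\top(E\circ\Theta)y=\sum_l(x\circ U^{(\cdot,l)})^\top E\,(y\circ V^{(\cdot,l)})$$
and apply the Cauchy–Schwarz inequality. ∎

**Lemma 7** (Tropp 2012, Theorem 1.6). *Let $Z_t$ be independent centered $N\times K$ matrices with $\|Z_t\|_{\rm op}\le b$. Suppose that $\sum_t\mathbb EZ_tZ_t^\top$ and $\sum_t\mathbb EZ_t^\top Z_t$ have operator norm at most $v$. Then for every $u>0$,*
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|_{\rm op}\ge u\Big)\le D\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$
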